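\documentclass[11pt]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newcommand{\DF}{\operatorname{DF}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Bounded Degrees of Freedom: The Price of a Stable Fit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Least squares over a non-convex model is unstable, and its degrees of freedom can be arbitrarily large. We ask how much accuracy is gained in return. In the Gaussian model, we show that {\em every} fitting procedure is matched, at all mean vectors at once, by a penalized least squares fit with a strongly convex criterion and Lipschitz constant $L$, provided the latter receives $(1-1/L)^{-2}$ times as much data. This factor is free of the dimension and cannot be improved. At a slightly higher price, the degrees of freedom of the replacement are also bounded at every mean by a multiple of the original risk. We then determine, up to a logarithm, how many degrees of freedom must be allowed in dimension $n$. The answer always exceeds $n$, but a vanishing fraction of extra data brings it down to $n+o(1)$. By contrast, no fixed multiple of the data can restore monotonicity across nested models.
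\end{abstract}

\section{Introduction}\label{intro}

Suppose we observe $y=\mu+\sigma Z$, where $\mu\in\R^n$ is unknown and $Z\sim N(0,I_n)$. A fitting procedure is any measurable map $f:\R^n\to\R^n$. Its risk and its effective degrees of freedom \citep{Efron1986} are
\[
R(f,\mu,\sigma)=\E\|f(y)-\mu\|^2,\qquad
\DF(f,\mu,\sigma)=\frac1{\sigma^2}\sum_{i=1}^n\operatorname{Cov}(y_i,f_i(y))=\frac1\sigma\,\E\ip{Z}{f(y)}.
\]
\citet{Janson2015} showed that the DF of least squares is unbounded whenever the model is not convex, and that a model can have more DF than a larger one. Their leading example is best subset regression with one of two orthonormal predictors, which keeps the larger of $y_1,y_2$ in absolute value and sets the other to zero. At $\mu=(A,A)$ and $\sigma=1$ its DF is asymptotic to $A/\sqrt\pi$, or about $5600$ when $A=10^4$.

One might regard this as the cost of doing well. Subset selection removes noise without shrinking large effects, and it seems to need jumps to do so. But fix $0<\rho<1$ and consider instead
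\begin{equation}\label{toy}
g(y)=\argmin_{z\in\R^2}\big\{\|y-z\|^2+2\rho|z_1z_2|\big\}.
\end{equation}
The penalty is not convex, although the whole criterion is. The fit agrees with best subsets unless $\rho<|y_1/y_2|<1/\rho$. On each of those four wedges it is linear, with trace $2/(1-\rho^2)$. It is also continuous, so for $\rho^2=0.8$ its DF never exceeds $10$. Yet we will see that with $25\%$ more data it is at least as accurate as best subsets for every $\mu$.

To state the general question, say that $g$ {\em matches $f$ at efficiency $\rho^2$} if
\begin{equation}\label{match}
R(g,\mu,\rho\sigma)\le R(f,\mu,\sigma)\qquad\text{for all }\mu\in\R^n.
\end{equation}
When $y$ is an average of replicates, this means that $g$ does as well with $N$ of them as $f$ does with $\rho^2N$. How regular can $g$ be if nothing is assumed about $f$? Our answers are as follows.
\begin{enumerate}
\item Every $f$ is matched at efficiency $\rho^2$ by a penalized least squares fit with a strongly convex criterion and Lipschitz constant $1/(1-\rho)$ (Theorem~\ref{main}). No smaller constant will do (Proposition~\ref{sharp}).
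\item At a slightly higher price, the DF of the replacement is at most a multiple of $R(f,\mu,\sigma)/\sigma^2$ at every $\mu$, whatever the dimension (Theorem~\ref{main}).
\item Some procedures cannot be matched without exceeding $n$ degrees of freedom. However, $n+o(1)$ always suffices, at an efficiency tending to one (Theorem~\ref{ceiling}).
\item Monotonicity of DF in the model cannot be restored at any positive efficiency (Theorem~\ref{mono}).
\end{enumerate}
The first three statements cover stepwise regression, trees, neural networks and Bayes rules, together with any data-driven tuning.

\subsection{Convexity and Stability in Classical Statistics}

Least squares with a convex constraint or penalty is $1$-Lipschitz in $y$. Its DF lies between $0$ and $n$, and the unbiased risk estimate of \citet{Stein1981} applies to it, though even here DF need not be monotone \citep{Kaufman2014}. Convex penalties also have a statistical cost, which \citet{Celentano2022} quantify in high-dimensional regression.

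Without convexity these guarantees are lost. The contribution of jumps to the DF is studied by \citet{Hansen2014}, \citet{Tibshirani2015} and \citet{Mikkelsen2018}. \citet{Oliveira2021} estimate the risk of an arbitrary procedure at an inflated noise level, and \citet{Patil2024} define a different, bounded notion of DF. This work takes the procedure as given. We ask whether the procedure can be replaced.

Decision theory offers one replacement. Generalized Bayes rules form a complete class \citep{Brown1971}, and posterior means are penalized least squares fits \citep{Gribonval2011}. This gives no control of stability, however. The Bayes rule for the uniform prior on $\{-A,A\}$ has DF of order $A/\sigma$ at the origin.

\subsection{``Stabilized'' or ``Relaxed'' Fits}

\citet{Breiman1996} drew attention to the instability of subset selection and proposed averaging over perturbed data; \citet{Soloff2024} give general stability guarantees for bagging bounded algorithms. Averaging over Gaussian perturbations does not solve our problem. The fit $y\mapsto\E f(y+\sigma\sqrt{1-\rho^2}\,Z)$ satisfies \eqref{match}, but its DF at noise level $\rho\sigma$ is exactly that of $f$ at noise level $\sigma$.

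Closest to our work are relaxations of particular procedures. Firm thresholding \citep{Gao1997} and the minimax concave penalty \citep{Zhang2010} relax hard thresholding. $Q$-aggregation relaxes selection from a list and satisfies sharp oracle inequalities \citep{Dai2012,Bellec2018}. The device behind these fits is a form of the regularization of \citet{Moreau1965} and \citet{Lasry1986}, and we use it too. To our knowledge, the exact comparison across noise levels is new, as are the resulting theorem for arbitrary procedures and the bounds on the DF ceiling. The ceiling problem is similar in spirit to limiting the maximum risk of a Bayes rule \citep{Hodges1952}.

\section{Preliminaries}\label{prelim}

Let $\St_L$ be the set of $L$-Lipschitz maps $g=\nabla\Phi$ with $\Phi:\R^n\to\R$ convex, and write $\Phi^*$ for the convex conjugate. We use two standard facts \citep[Theorem~18.15]{Bauschke2017}. First, $\nabla\Phi$ exists and is $L$-Lipschitz if and only if $\Phi^*-\|\cdot\|^2/(2L)$ is convex. Second, in that case
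\begin{equation}\label{breg}
\|g(y+z)-g(y)\|^2\le 2L\big\{\Phi(y+z)-\Phi(y)-\ip{g(y)}{z}\big\}.
\end{equation}
Every $g\in\St_L$ is therefore a penalized least squares fit with a strongly convex criterion:
\[
g(y)=\argmin_z\big\{\|y-z\|^2+\operatorname{pen}(z)\big\},\qquad \operatorname{pen}(z)=2\Phi^*(z)-\|z\|^2 .
\]
The penalty may take the value $+\infty$, and $\St_1$ consists exactly of the fits with convex penalties. For $g\in\St_L$, Stein's lemma and the Gaussian Poincar\'e inequality give
\begin{equation}\label{stein}
\DF(g,\mu,\sigma)=\E\tr\nabla g(y)\in[0,nL],\qquad
\E\|g(y)-\E g(y)\|^2\le L\sigma^2\DF(g,\mu,\sigma).
\end{equation}
So within $\St_L$ the DF is bounded, has an unbiased estimate, and controls the variance.

We begin with procedures that are subgradients of a convex function. For these the replacement is explicit, and the comparison holds for each realization of the noise.

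\begin{theorem}\label{path}
Let $\varphi:\R^n\to\R$ be convex, and let $f(y)\in\partial\varphi(y)$ for all $y$. Given $0<\rho<1$ and $\lambda\ge0$, put $L=(1+\lambda/2)/(1-\rho)$, $\kappa=1-1/L$, and
\begin{equation}\label{relax}
g(x)=\argmin_z\Big\{\kappa\varphi^*(z)+\frac{\|z\|^2}{2L}-\ip{x}{z}\Big\}.
\end{equation}
Then $g\in\St_L$. For all $\mu,\varepsilon\in\R^n$, the errors $u=g(\mu+\rho\varepsilon)-\mu$ and $v=f(\mu+\varepsilon)-\mu$ satisfy
\begin{equation}\label{pathineq}
\|u\|^2+\lambda\ip{\varepsilon}{u}\le\|v\|^2+\lambda\ip{\varepsilon}{v}.
\end{equation}
\end{theorem}

\begin{proof}
The map $g$ is the gradient of the conjugate of $\kappa\varphi^*+\|\cdot\|^2/(2L)$, so $g\in\St_L$. Let $x=\mu+\rho\varepsilon$, $y=\mu+\varepsilon$ and $y'=\{x-g(x)/L\}/\kappa$. The optimality condition for \eqref{relax} is $y'\in\partial\varphi^*(g(x))$, or equivalently $g(x)\in\partial\varphi(y')$. Since $\kappa-\rho=\lambda/(2L)$,
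\[
\kappa(y-y')=(\kappa-\rho)\varepsilon+\frac{g(x)-\mu}{L}=\frac1L\Big(u+\frac\lambda2\varepsilon\Big).
\]
Subgradients are monotone, so $\ip{f(y)-g(x)}{y-y'}\ge0$. That is, $\ip{v-u}{2u+\lambda\varepsilon}\ge0$. Expanding, and using $2\ip{u}{v}\le\|u\|^2+\|v\|^2$, gives \eqref{pathineq}.
\end{proof}

\begin{remark}
With $\lambda=0$ the conclusion reads
\begin{equation}\label{pointwise}
\|g(\mu+\rho\varepsilon)-\mu\|\le\|f(\mu+\varepsilon)-\mu\|.
\end{equation}
This gives \eqref{match} for any noise distribution, and for any loss that increases with the Euclidean error.
\end{remark}

\section{Additional Examples}\label{examples}

\subsection{Least Squares Example}

Least squares over a closed set $\M$ is a subgradient of $\varphi(y)=\max_{z\in\M}\{\ip{y}{z}-\|z\|^2/2\}$, a representation also used by \citet{Hansen2014}. With $\lambda=0$, the fit \eqref{relax} minimizes
\[
\|y-z\|^2+\rho V(z),\qquad V(z)=2\varphi^*(z)-\|z\|^2.
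\]
For finite $\M$, $V(z)$ is the smallest total variance of a distribution on $\M$ with mean $z$, and we recover $Q$-aggregation with uniform weights. For the union of the coordinate axes, $V(z)=\|z\|_1^2-\|z\|^2$, which gives \eqref{toy}. Hard thresholding at $\tau$ is a subgradient as well, and its replacement is firm thresholding with knots $\rho\tau$ and $\tau$. In each case \eqref{pointwise} holds whether or not the model is correct, and the replacement does not depend on $\sigma$.

\subsection{Best Subset Regression Example}

The constant $1/(1-\rho)$ cannot be lowered, even if the risk is allowed to grow by a constant factor and an additive multiple of $\sigma^2$. To see this we return to the example of Section~\ref{intro}, now with $n$ predictors. Let $\mathrm{BSR}_1$ keep the coordinate of $y$ that is largest in absolute value, and let $e_1,\dots,e_n$ be the standard basis.

\begin{proposition}\label{sharp}
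Let $L<1/(1-\rho)$. There are $\delta,c>0$ such that, with $\mu_i=(1+\delta)\sigma\sqrt{2\log n}\,e_i$ and $n$ large, every $L$-Lipschitz map $g$ satisfies
\[
\max_iR(g,\mu_i,\rho\sigma)\ge c\,\sigma^2\log n,\qquad\text{whereas}\qquad \max_iR(\mathrm{BSR}_1,\mu_i,\sigma)\le2\sigma^2 .
\]
\end{proposition}

\begin{proof}
Take $\sigma=1$, $b=\sqrt{2\log n}$ and $A=(1+\delta)b$. Choose $\delta>0$ so small that $c_0=1+\delta-L(1+\delta-\rho)>0$.

At $\mu_i$, $\mathrm{BSR}_1$ picks a wrong coordinate only if $|Z_i|\ge\delta b/2$ or $\max_j|Z_j|\ge(1+\delta/2)b$. This has probability at most $4n^{-\delta^2/4}$. The loss is $Z_i^2$ after a correct pick and at most $A^2+\max_jZ_j^2$ otherwise. By Cauchy--Schwarz the risk is at most $1+o(1)$.

For the lower bound, draw $I$ uniformly from $\{1,\dots,n\}$ and let $y=\mu_I+\rho Z$. Let $J$ maximize $y_j$ over $j\ne I$, and let $y'$ be $y$ with coordinates $I$ and $J$ exchanged. The map $(I,y)\mapsto(J,y')$ is almost everywhere an involution, it preserves volume, and $\|y'-\mu_J\|=\|y-\mu_I\|$. Hence $(J,y')$ has the same law as $(I,y)$. Now
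\[
\sqrt2A=\|\mu_I-\mu_J\|\le\|g(y)-\mu_I\|+\|g(y')-\mu_J\|+\sqrt2L\,|y_I-y_J|,
\]
and $\E|y_I-y_J|=(1+\delta-\rho+o(1))b$. Thus $\E\|g(y)-\mu_I\|\ge(c_0-o(1))\sqrt{\log n}$, and we may take $c=c_0^2/2$.
\end{proof}

In particular, for every $\rho>0$, convex penalties fail to match best subsets once $n$ is large.

\section{Geometric Picture}\label{geometric}

Theorem~\ref{path} is easiest to visualize for a finite model. Least squares is then constant on the Voronoi cell of each model point, and it jumps at the cell walls. Shrink each cell toward its model point by the factor $\rho$. If the noise shrinks by the same factor, data generated from a model point land in its cell exactly as often as before. Meanwhile a gap has opened between neighboring cells, whose width is $1-\rho$ times the distance between their points. The fit can cross the gap with slope $1/(1-\rho)$.

An arbitrary procedure has no such geometry. But under any prior it does no better than the posterior mean, which is the gradient of a convex function and so is covered by Theorem~\ref{path}. Because $\St_L$ is a convex set, a separation argument in the style of \citet{Wald1950} combines these prior-by-prior comparisons into a single fit.

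\begin{theorem}\label{main}
Let $f$ be any fitting procedure on $\R^n$, and let $\sigma>0$ and $0<\rho<1$. There is a fit $g\in\St_{1/(1-\rho)}$ such that
\[
R(g,\mu,\rho\sigma)\le R(f,\mu,\sigma)\qquad\text{for all }\mu\in\R^n.
\]
More generally, for each $\lambda\ge0$ there is a fit $g\in\St_L$, with $L=(1+\lambda/2)/(1-\rho)$, such that
\begin{equation}\label{mainineq}
R(g,\mu,\rho\sigma)+\lambda\rho\sigma^2\DF(g,\mu,\rho\sigma)\le(1+\lambda)R(f,\mu,\sigma)\qquad\text{for all }\mu\in\R^n.
\end{equation}
\end{theorem}

The proof is in Appendix~A. Both terms on the left of \eqref{mainineq} are nonnegative. So the risk grows by a factor of at most $1+\lambda$, while for $\lambda>0$
\[
\DF(g,\mu,\rho\sigma)\le\frac{1+1/\lambda}{\rho}\cdot\frac{R(f,\mu,\sigma)}{\sigma^2}.
\]
In a correctly specified linear model, DF equals risk divided by $\sigma^2$. Up to a constant, then, no attainable risk function calls for more DF than a linear model with the same error would use.

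Gaussian concentration also turns the risk bound for $f$ into a deviation bound for $g$. With $\lambda=0$, the error $\|g(y)-\mu\|$ exceeds $R(f,\mu,\sigma)^{1/2}+L\rho\sigma\sqrt{2t}$ with probability at most $e^{-t}$. Two further consequences follow, the first of which needs no extra data.

\begin{corollary}
Let $\Theta\subseteq\R^n$ be a cone, such as the set of $k$-sparse fits for an arbitrary design, or the set of matrices of rank at most $k$. For every $L>1$,
\[
\inf_{g\in\St_L}\sup_{\mu\in\Theta}R(g,\mu,\sigma)\le(1-1/L)^{-2}\inf_f\sup_{\mu\in\Theta}R(f,\mu,\sigma).
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{main} at noise level $\sigma/\rho$, with $\rho=1-1/L$. The minimax risk over a cone is proportional to the noise variance.
\end{proof}

The second shows that a small DF lets a Gaussian guarantee carry over to other errors, including dependent ones. Call a random vector $\xi$ {\em $s$-subgaussian} if $\E\xi=0$ and $\mathbb P(|\ip{a}{\xi}|>sx)\le2e^{-x^2/2}$ for all unit vectors $a$ and all $x\ge0$. By \citet[Theorem~1.1]{vanHandel2025}, there is a universal constant $C$ such that any such $\xi$ satisfies $\E h(\xi)\le\E h(CsZ)$ for all convex $h$.

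\begin{corollary}
For every $f$ and $\sigma$ there is a fit $g\in\St_4$ such that
\[
\E\|g(\mu+\xi)-\mu\|^2\le27\,R(f,\mu,\sigma)
\]
for every $\mu$ and every $\sigma/(2C)$-subgaussian vector $\xi$.
\end{corollary}

\begin{proof}
Take $g=\nabla\Phi$ from Theorem~\ref{main} with $\rho=1/2$ and $\lambda=2$. Let $r$ and $d$ be its risk and DF at $\mu$ and noise level $\tau=\sigma/2$, so that $r+\sigma^2d\le3R(f,\mu,\sigma)$. The function $h(z)=\Phi(\mu+z)-\Phi(\mu)-\ip{g(\mu)}{z}$ is convex and at most $\ip{z}{g(\mu+z)-g(\mu)}$. Hence $\E h(\xi)\le\E h(\tau Z)\le\tau^2d$. By \eqref{breg}, both $g(\mu+\xi)$ and $g(\mu+\tau Z)$ are within $(2\sigma^2d)^{1/2}$ of $g(\mu)$ in root mean square. The risk under $\xi$ is therefore at most $\{r^{1/2}+(8\sigma^2d)^{1/2}\}^2\le9(r+\sigma^2d)$.
\end{proof}

We turn to the ceiling $n$, which non-convex least squares breaks. The picture above suggests that some excess is unavoidable. A fit that stays within a bounded distance of $y$ has average divergence $n$. If it is constant on shrunken cells that fill a fraction $\rho^n$ of space, its divergence must average $n/(1-\rho^n)$ on the rest. In high dimensions, though, the gaps hold nearly all the volume, so the excess can be spread very thinly.

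Let $K_n(\rho)$ be the infimum of the numbers $K$ such that every procedure on $\R^n$ is matched at efficiency $\rho^2$ by some $g$ with $\sup_\mu\DF(g,\mu,\rho\sigma)\le K$. By scaling, it does not depend on $\sigma$.

\begin{theorem}\label{ceiling}
For all $n\ge1$ and $0<\rho<1$, writing $\eta=1-\rho^2$,
\[
\frac{n}{1-\rho^n}\;\le\;K_n(\rho)\;\le\;\min\Big\{\frac n{1-\rho},\;\;n+\frac{32\log(2/\eta)}{\eta}\,e^{-\eta\sqrt n/23}\Big\}.
\]
\end{theorem}

In particular $K_1(\rho)=1/(1-\rho)$. The lower bound is at least $\max(n,1/\eta)$, so $K_n(\rho)$ has order $n+1/\eta$ up to a factor $\log(2/\eta)$. A loss of efficiency $\eta=12\,n^{-1/2}\log n$ already gives $K_n(\rho)=n+o(1)$.

The same count of volume shows that the other anomaly of DF persists.

\begin{theorem}\label{mono}
For all $n\ge1$, $\sigma>0$ and $0<\rho<1$ there are closed models $\M_1\subset\M_2\subseteq\R^n$ with the following property. If $g_1$ and $g_2$ match least squares on $\M_1$ and on $\M_2$, respectively, at efficiency $\rho^2$, then $\DF(g_1,\mu,\rho\sigma)>\DF(g_2,\mu,\rho\sigma)$ for some $\mu$.
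\end{theorem}

Both theorems are proved in Appendix~B.

\section{Discussion}

The two flaws identified by \citet{Janson2015} have different origins. Unbounded DF comes from the choice of procedure. Whatever any procedure achieves can be achieved by minimizing a strongly convex criterion, and the worst-case efficiency of fits with Lipschitz constant $L$ is exactly $(1-1/L)^2$. Non-monotonicity, and some excess over $n$, are forced by accuracy itself.

Several limitations should be noted. For general $f$, Theorem~\ref{main} is an existence result, and the fit may depend on $\sigma$. Even the explicit penalty of Section~\ref{examples} can be hard to evaluate, and the resulting fit need not lie in the original model. The fit behind the second upper bound in Theorem~\ref{ceiling} is not claimed to be Lipschitz. Finally, we have not found the rate at which $K_n(\rho)-n$ vanishes for fixed $\rho$: our lower bound is exponential in $n$ and our upper bound is exponential in $\sqrt n$.

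\section{Appendix A}

Both appendices use the following standard form of the minimax theorem.

\begin{lemma}\label{sep}
Let $c_1,\dots,c_m$ be real convex functions on a convex set $\mathcal G$. Suppose that $\inf_{g\in\mathcal G}\sum_j\pi_jc_j(g)\le0$ for every probability vector $\pi$. Then for every $\delta>0$ there is $g\in\mathcal G$ with $\max_jc_j(g)<\delta$.
\end{lemma}

\begin{proof}
Otherwise the convex set $\bigcup_g\{x\in\R^m:x_j\ge c_j(g)\text{ for all }j\}$ is disjoint from the open convex set $(-\infty,\delta)^m$. A separating hyperplane has a nonnegative normal $\pi$, which we scale to sum to one. Then $\sum_j\pi_jc_j(g)\ge\delta$ for all $g$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The first claim is the case $\lambda=0$ of the second. Let $F=\{\mu:R(f,\mu,\sigma)<\infty\}$, which we may assume is nonempty. For $\mu\in F$ and $g\in\St_L$ define
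\[
c_\mu(g)=R(g,\mu,\rho\sigma)+\lambda\rho\sigma^2\DF(g,\mu,\rho\sigma)-(1+\lambda)R(f,\mu,\sigma).
\]
The set $\St_L$ is convex. Risk is convex in $g$ and DF is linear, so $c_\mu$ is convex.

Let $\pi$ be a prior on finitely many points $\mu_j\in F$. Draw $\mu\sim\pi$, and let $\varepsilon=\sigma Z$ and $y=\mu+\varepsilon$. The posterior mean $m(y)=\E[\mu\mid y]$ is the gradient of the convex function
\[
\varphi(y)=\sigma^2\log\sum_j\pi_j\exp\big\{(\ip{y}{\mu_j}-\|\mu_j\|^2/2)/\sigma^2\big\}.
\]
Its error $v=m(y)-\mu$ has conditional mean zero given $y$. Since $\varepsilon=\{y-m(y)\}+v$, it follows that $\E\ip{\varepsilon}{v}=\E\|v\|^2$. Apply Theorem~\ref{path} to $m$, and take expectations in \eqref{pathineq}. For the resulting $g\in\St_L$ we have $\E[\ip{\varepsilon}{u}\mid\mu]=\rho\sigma^2\DF(g,\mu,\rho\sigma)$, and so
\[
\sum_j\pi_j\big\{R(g,\mu_j,\rho\sigma)+\lambda\rho\sigma^2\DF(g,\mu_j,\rho\sigma)\big\}\le(1+\lambda)\E\|v\|^2 .
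\]
The posterior mean minimizes Bayes risk, so $\E\|v\|^2\le\sum_j\pi_jR(f,\mu_j,\sigma)$. Hence $\sum_j\pi_jc_{\mu_j}(g)\le0$.

By Lemma~\ref{sep}, any finitely many of the sets
\[
\mathcal C_{\mu,\delta}=\{g\in\St_L:c_\mu(g)\le\delta\},\qquad \mu\in F,\ \delta>0,
\]
have a common element. Each of these sets is compact under locally uniform convergence. Indeed, $\St_L$ is closed, and $c_\mu$ is continuous on it by dominated convergence. Since DF is nonnegative, $R(g,\mu,\rho\sigma)$ is bounded on $\mathcal C_{\mu,\delta}$, and therefore so is $\|g(\mu)-\mu\|\le R(g,\mu,\rho\sigma)^{1/2}+L\rho\sigma\sqrt n$. The Arzel\`a--Ascoli theorem now applies. Consequently some $g$ lies in all the sets $\mathcal C_{\mu,\delta}$, and this $g$ satisfies \eqref{mainineq}.
\end{proof}

\section{Appendix B}

Throughout this appendix $\sigma=1$.

\begin{proof}[Proof of the upper bound in Theorem~\ref{ceiling}]
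The bound $n/(1-\rho)$ follows from Theorem~\ref{main} and \eqref{stein}. For the other bound put
\[
a=\eta/2,\qquad \ell=2\log(1/a),\qquad k=a\sqrt{n/32},\qquad B=8\ell a^{-1}e^{-k/2}.
\]
Since $k/2\ge\eta\sqrt n/23$, it suffices to show $K_n(\rho)\le n+B$. We may assume that $R(f,\mu_0,1)<\infty$ for some $\mu_0$, as otherwise the identity matches $f$.

\medskip\noindent{\em Step 1: reduction to two priors.}
Let $\mathcal G$ be the set of fits with at most linear growth. Let $\pi$ be a finitely supported probability measure on whose support $f$ has finite risk. Let $\nu$ be a finitely supported nonnegative measure, with total mass $|\nu|$. We will show that
\begin{equation}\label{dual}
\begin{split}
\Lambda:={}&\inf_{g\in\mathcal G}\Big\{\int R(g,\mu,\rho)\,d\pi+2\int\big(\DF(g,\mu,\rho)-n\big)\,d\nu\Big\}\\
&\quad-\int R(f,\mu,1)\,d\pi\;\le\;2B|\nu|.
\end{split}
\end{equation}
Granting this, apply Lemma~\ref{sep} to finitely many functions of the forms $R(g,\mu,\rho)-R(f,\mu,1)$ and $2\{\DF(g,\mu,\rho)-n-B\}$. Its hypothesis is \eqref{dual} after rescaling the weights; if the first kind gets no weight, take $g$ to be the identity. So any finitely many of our constraints can be met to within any $\delta>0$.

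Now regard fits as elements of the Hilbert space $L^2(N(\mu_0,\rho^2I);\R^n)$. Each $\DF(\cdot,\mu,\rho)$ is a bounded linear functional, because Gaussian likelihood ratios have moments of all orders. Each $R(\cdot,\mu,\rho)$ is convex and, by Fatou's lemma, lower semicontinuous. The constraint sets are thus weakly closed, and those for the risk at $\mu_0$ are bounded. Weak compactness yields a fit that meets all the constraints exactly.

It remains to prove \eqref{dual}. Replacing $f$ by the posterior mean under $\pi$ can only increase $\Lambda$, so we take $f$ to be bounded.

\medskip\noindent{\em Step 2: an intermediate noise level.}
Fix $t\in[\rho^2,1-a]$, an interval of length $a$. Let $p_t$ and $q_t$ be the densities of $\pi*N(0,tI)$ and $\nu*N(0,tI)$. Put $\zeta=q_t/(tp_t)$, and write $\E_t$ for integration against $p_t$, so that $t\E_t\zeta=|\nu|$. Both densities are finite Gaussian mixtures, which justifies the differentiations and integrations by parts below.

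Let $h$ be a smooth vector field such that $h$ and $\nabla h$ grow at most linearly. Compare the fit $y+\E h(y+\sqrt{t-\rho^2}\,Z)$ at noise variance $\rho^2$ with the fit $y+h(y)$ at noise variance $t$. The first has the same DF as the second and, by Jensen's inequality, no larger risk. By Stein's formula, the infimum in \eqref{dual} is therefore at most
\begin{equation}\label{lagr}
nt+\E_t\big[\|h\|^2+2t(1+\zeta)\dv h\big].
\end{equation}

Let $f_t(y)=\E f(y+\sqrt{1-t}\,Z)$, $D(y)=f_t(y)-y$ and $H=\nabla f_t$. Projecting $f(y+\sqrt{1-t}\,Z)$ onto linear functions of $Z$ shows that its total variance is at least $(1-t)\|H(y)\|_F^2$. Computing the Bayes risk of $f_t$ by Stein's formula, we obtain
\begin{equation}\label{slack}
nt+\E_t\big[\|D\|^2+2t\dv D\big]\le\int R(f,\mu,1)\,d\pi-a\,\E_t\|H\|_F^2 .
\end{equation}

\medskip\noindent{\em Step 3: moving toward the identity where $\zeta$ is large.}
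For $x\ge0$ define
\[
b(x)=\frac{ax}{a+x},\qquad w(x)=\frac1{(1+x)(a+x)},\qquad \chi(x)=\frac{1+b(x)}{1+x}=1-x^2w(x).
\]
Then $0\le b\le a$, $0<\chi\le1$, and
\[
(1+x)|\chi'(x)|=xw(x)\Big\{1+\frac{a(1+x)}{a+x}\Big\}\le2xw(x).
\]
Take $h=\chi(\zeta)D$. With $b,w,\chi$ evaluated at $\zeta$, the expression \eqref{lagr} exceeds the left side of \eqref{slack} by
\[
\E_t\big[\,2tb\dv D-(1-\chi^2)\|D\|^2+2t(1+\zeta)\chi'\ip{\nabla\zeta}{D}\,\big].
\]
Since $\dv D=\tr H-n\le(\|H\|_F^2-n)/2$, the first term in the brackets is at most $a\|H\|_F^2-tnb$. The other two sum to at most
\[
-\zeta^2w\|D\|^2+4t\zeta w\|\nabla\zeta\|\,\|D\|\le4t^2w\|\nabla\zeta\|^2 .
\]
On combining these bounds with \eqref{slack}, every term involving $f$ cancels:
\begin{equation}\label{key}
\Lambda\le4t^2\,\E_t\big[w(\zeta)\|\nabla\zeta\|^2\big]-tn\,\E_tb(\zeta).
\end{equation}

\medskip\noindent{\em Step 4: integrating over the noise level.}
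Let $\psi(x)=\int_0^\infty\min(x,s)w(s)\,ds$. Then $\psi(0)=0$, $\psi''=-w$, $\psi'(x)\le1/(a+x)$, and $\psi'(0)=\log(1/a)/(1-a)\le\ell$. Put $Y(t)=t\E_t\psi(\zeta)$, so that $0\le Y\le\ell|\nu|$. Both $p_t$ and $q_t$ solve the heat equation $\partial_t=\Delta/2$. One integration by parts, as in de Bruijn's identity, gives
\[
Y'(t)=\frac t2\,\E_t\big[w(\zeta)\|\nabla\zeta\|^2\big]+\E_t\big[\psi(\zeta)-\zeta\psi'(\zeta)\big].
\]
The last term is nonnegative by concavity. We may assume $\Lambda>0$, and then \eqref{key} and $t\le1$ give
\begin{equation}\label{ode}
8Y'(t)\ge\Lambda+n\,\E_tb(\zeta),\qquad \rho^2\le t\le1-a.
\end{equation}
Dropping the last term and integrating shows $\Lambda\le8\ell|\nu|/a$. This proves \eqref{dual} when $k<1$.

For $k\ge1$ we use the inequality
\[
\psi(x)\le\frac{4k}{a}\,b(x)+e^{-k}x .
\]
If $x\le a$, it holds because $\psi(x)\le x/a\le2b(x)/a$. If $x>a$, it holds because $b(x)\ge a/2$, while $\psi(1)\le2\log2$ gives $\psi(x)\le2+\max(\log x,0)\le k+1+e^{-k}x$. It follows that $\E_tb(\zeta)\ge a(Y-e^{-k}|\nu|)/(4k)$. Since $na/(32k)=k/a$, \eqref{ode} yields
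\[
Y'\ge\frac\Lambda8+\frac ka\big(Y-e^{-k}|\nu|\big).
\]
Integrating over an interval of length $a$, starting from $Y\ge0$,
\[
\ell|\nu|\ge\Big(\frac{a\Lambda}{8k}-e^{-k}|\nu|\Big)(e^k-1).
\]
Finally $\ell\ge1$ and $k/(e^k-1)\le e^{-k/2}$. Hence $\Lambda\le16\ell a^{-1}e^{-k/2}|\nu|$, which is \eqref{dual}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{ceiling}]
Choose finitely many disjoint open balls in the unit cube, with total volume $v$. Repeat them periodically and magnify the configuration by a factor $A$. Let $f$ be any procedure that sends each ball to its center and satisfies $\|f(y)-y\|\le A\sqrt n$; for instance, let $f(y)=y$ outside the balls. Suppose $g$ matches $f$ at efficiency $\rho^2$. We let $A\to\infty$ with all else fixed. The estimates below are uniform in $g$, $\mu$ and the ball.

We have $R(g,\mu,\rho)=O(A^2)$ for all $\mu$. At the center $x$ of a ball of radius $Ar$,
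\[
R(g,x,\rho)\le\E\big[(\|Z\|+A\sqrt n)^2;\ \|Z\|\ge Ar\big]=\exp\{-A^2r^2/2+o(A^2)\}.
\]
Fix $0<\delta<1/2$ and suppose $\|\mu-x\|\le(1-2\delta)\rho Ar$. Let $y=\mu+\rho Z$, and let $\mathcal E$ be the event $\|y-x\|\le(1-\delta)\rho Ar$. On $\mathcal E$, the likelihood ratio of $N(\mu,\rho^2I)$ to $N(x,\rho^2I)$ is at most $\exp\{(1-\delta)^2A^2r^2/2\}$. Hence $\E[\|g(y)-x\|^2;\mathcal E]\to0$. Outside $\mathcal E$ we have $\|Z\|>\delta Ar$, and in any case $\E\|g(y)-x\|^2=O(A^2)$. Applying Cauchy--Schwarz on $\mathcal E$ and on its complement,
\[
\DF(g,\mu,\rho)=\rho^{-1}\E\ip{Z}{g(y)-x}\to0 .
\]
Thus the DF is $o(1)$ on shrunken balls that fill a fraction $\theta=(1-2\delta)^n\rho^nv$ of space. Let $U$ be the complement of these shrunken balls.

By Stein's identity, $\DF(g,\mu,\rho)-n$ is the divergence of the bias $\mu\mapsto\E g(\mu+\rho Z)-\mu$. For each $A$ the bias is smooth and bounded. By the divergence theorem, the average of the DF over $[0,NA]^n$ tends to $n$ as the integer $N\to\infty$. Letting first $N\to\infty$ and then $A\to\infty$, the average of the DF over $U\cap[0,NA]^n$ therefore tends to
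\begin{equation}\label{avg}
\frac{n}{1-\theta}.
\end{equation}
So $K_n(\rho)\ge n/(1-\theta)$. By the Vitali covering theorem we can take $v$ arbitrarily close to one. Letting also $\delta\to0$ gives $\theta\to\rho^n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{mono}]
Take $\M_1=A(\mathbb Z+\frac12)^n$ and $\M_2=\R^n$. Least squares on $\M_1$ is a procedure of the kind just considered, with a single ball inscribed in the cube. So the average DF of $g_1$ over $U\cap[0,NA]^n$ tends to \eqref{avg}, which exceeds $n$. The fit $g_2$ has risk at most $n$, so its bias has norm at most $\sqrt n$. The set $U\cap[0,NA]^n$ has a ratio of surface area to volume of order $1/A$. By the divergence theorem, the average DF of $g_2$ over this set is $n+O(1/A)$. For large $A$ and $N$ the first average exceeds the second, and the claim follows.
\end{proof}

\end{document}
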